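# QUANTUM ESTIMATION OF THE OPTIMAL AVERAGE REWARD AT RATE 1/ε IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum algorithms for Markov decision processes (MDPs) on $[0,1]^d$ with $\alpha$-Hölder rewards and transition probabilities work on a grid of about $\epsilon^{-d/\alpha}$ cells and spend queries on every cell. We ask whether this is necessary for finding the optimal average reward, or for choosing a good action in the current state. It is not. If the transition probabilities are Hölder in the $\ell_1$-norm and the bias span is at most $H$, both tasks take $\tilde O(H/\epsilon)$ quantum queries, for every fixed $d$ and $\alpha$. We assume no mixing, span contraction or transition densities. The dependence on $\epsilon$ is optimal up to logarithms, whereas writing down a whole policy takes $\Omega(\epsilon^{-1-d/\alpha})$ queries. We also show that an agent acting for $T$ steps with a budget of $T\le Q\le T^2$ quantum queries has minimax expected regret $\tilde\Theta(\min\{T^2/Q,\ TQ^{-\alpha/(d+\alpha)}\})$. In particular, $\tilde O(T^{3/2})$ queries give regret $\tilde O(\sqrt T)$ in every dimension.

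## 1 INTRODUCTION

**MDPs with continuous state space.** In the model of Ortner and Ryabko [2, 3], nearby states have similar rewards and their next-state distributions are close in the $\ell_1$-norm. Ref. [1] equips this model with quantum oracles. Its algorithm merges nearby states and runs a quantum version of extended value iteration on the resulting finite MDP.

**The cost of discretization.** Merging states changes the optimal average reward $\rho^*$, so the grid must be refined as the target error $\epsilon$ decreases. This puts $d/\alpha$ into the exponent of $1/\epsilon$. Yet $\rho^*$ is a single number, and the mean of a bounded random variable costs $O(1/\epsilon)$ quantum queries in any dimension. We ask whether $\rho^*$ is any harder to estimate than a mean. The obstacle is that, without mixing, $\rho^*$ depends on about $H/\epsilon$ nested maximizations and expectations.

**Our contribution.** We obtain three results.

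- We estimate $\rho^*$ with $\tilde O(H/\epsilon)$ quantum queries, or $\tilde O(H^2/\epsilon^2)$ classical ones (Theorem 2). The same number of queries selects the action of an $\epsilon$-optimal policy at any given state.
- We show that both exponents of $\epsilon$ are optimal. We also show that the dimension returns to the exponent if the whole policy must be output, or if the $\ell_1$-norm is replaced by the Wasserstein distance (Proposition 1).
- We determine, up to logarithms, the minimax regret for every query budget between $T$ and $T^2$ (Theorem 3). Once $Q\ge T^{1+\alpha/d}$, the rate no longer depends on $d$ or $\alpha$.

The algorithm keeps one grid whose size is independent of $\epsilon$. Its discretization error is large, but enters through a contraction and can be corrected by simulation. This turns the optimality equation into an exact system in a constant number of unknowns. We show how to evaluate that system with $\tilde O(H/\epsilon)$ queries, and how to solve it with polylogarithmically many evaluations. The hidden constants and powers of the logarithm depend on $d$, $\alpha$, the Hölder constant and the number of actions.

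**Related work.** For $S$ states and $A$ actions, Ambainis, Doriguello and Lim [4] find an $\epsilon$-optimal average-reward policy with $\tilde O(HS\sqrt A/\epsilon)$ quantum queries, assuming a span contraction. The classical bound is $\tilde O(HSA/\epsilon^2)$ [5]. On a grid these become $\epsilon^{-1-d/\alpha}$ and $\epsilon^{-2-d/\alpha}$. Sun, Wang and Blanchet [6] reach $\tilde O(1/\epsilon)$ on arbitrary state spaces, for a constant number of nestings. Appendix A discusses further work and the sources of our techniques.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the total variation norm of a signed measure. The integral of $f$ against $P$ is $Pf$, the all-ones vector is $\mathbf e$, and $sp(f)=\sup f-\inf f$. Constants in $O(\cdot)$ may depend on the parameters $d,\alpha,L,A$ defined below, except that $O(\cdot)$ in an exponent hides an absolute constant. The notation $\tilde O$ also hides polylogarithmic factors. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

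**Computational model.** We count queries and, like [1], treat arithmetic as exact. A quantum query is one use of an oracle or its inverse, possibly controlled. To treat both models at once, we set $\kappa=1$ for quantum algorithms and $\kappa=2$ for classical ones.

**Quantum subroutines.** We need only one.

**Fact 1** (Mean estimation [7]). *Suppose a circuit outputs a real random variable $X$ with standard deviation at most $\sigma$, and let $0<\eta\le\sigma$. Then $\mathbb E X$ can be estimated to error $\eta$, with probability $1-\delta$, from $O((\sigma/\eta)^\kappa\log(1/\delta))$ uses of the circuit. For $\kappa=1$ these include inverse and controlled uses.*

For $\kappa=2$ this is the median of means. For $\kappa=1$ the circuit may be any quantum algorithm with its measurements deferred, so Fact 1 can be nested.

## 3 MARKOV DECISION PROCESSES

Let $\mathcal X=[0,1]^d$ and let $\mathcal A$ be a set of $A$ actions. A pair $z=(x,a)$ has reward $r(z)\in[0,1]$ and next-state distribution $P_z$. The parameters in the following assumptions are known.

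**Assumption 1.** *For some $L\ge1$ and $\alpha\in(0,1]$, and all $x,x',a$,*
$$|r(x,a)-r(x',a)|\le L\|x-x'\|^\alpha,\qquad \|P_{x,a}-P_{x',a}\|_1\le L\|x-x'\|^\alpha .$$

**Assumption 2.** *For some $H\ge1$ there are $\rho^*\in[0,1]$ and a measurable $h$ with $sp(h)\le H$ such that*
$$\rho^*+h(x)=\max_a\{r(x,a)+P_{x,a}h\}\quad\text{for all }x.$$

Then $\rho^*$ is the optimal average reward from every initial state. We shift $h$ so that $\|h\|\le H/2$.

**Definition 1** (Oracles, after [1]). *The algorithm chooses a dyadic grid $\mathcal S\subset\mathcal X$. For $z\in\mathcal S\times\mathcal A$, let $P^\circ_z$ be the law of a sample from $P_z$ rounded down to $\mathcal S$. The quantum oracles are*
$$|z\rangle|\bar0\rangle\mapsto|z\rangle|r(z)\rangle,\qquad |z\rangle|\bar0\rangle\mapsto|z\rangle\sum_{y\in\mathcal S}\sqrt{P^\circ_z(y)}\,|y\rangle|\mathrm{garbage}(z,y)\rangle .$$
*A classical query returns $r(z)$ and a sample from $P^\circ_z$.*

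The grid $\mathcal S$ only fixes the precision of the registers. Its size does not enter our bounds.

### 3.1 An exact equation on a coarse grid

For an integer $t\ge1$, let $\mathcal C_t$ be the partition of $\mathcal X$ into dyadic cubes of the largest side $s$ with $Ls^\alpha\le2^{-t-4}$. These partitions are nested, and $|\mathcal C_t|\le2^d(2^{t+4}L)^{d/\alpha}$. Let $[x]_t$ be the lower corner of the cube containing $x$, and let $[z]_t=([x]_t,a)$. Then
$$\|P_z-P_{[z]_t}\|_1\le2^{-t-4}.\tag{1}$$

Let $I$ be the set of all pairs $[z]_1$. Its size $N\le A\,2^d(32L)^{d/\alpha}$ is independent of $\epsilon$ and $H$. For $w\in\mathbb R^I$, define $q_w$ and $V_w$ by
$$q_w(z)=r(z)+w([z]_1)+(P_z-P_{[z]_1})V_w,\qquad V_w(x)=\max_a q_w(x,a).\tag{2}$$
By Eq. (1), the right side is a $\frac1{32}$-contraction in $q_w$. So there is a unique bounded measurable solution, and $\|q_w\|\le2(1+\|w\|)$. Define $F:\mathbb R^I\to\mathbb R^I$ by $F_i(w)=w(i)-P_iV_w$. Then Eq. (2) reads
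$$q_w(z)=r(z)+P_zV_w+F_{[z]_1}(w).\tag{3}$$
Hence the $N$ equations $F(w)=-\rho^*\mathbf e$ give the optimality equation on all of $\mathcal X$.

The kernel in Eq. (2) is signed, so the usual monotonicity arguments do not apply to $F$. A weaker property survives.

**Definition 2.** *A map $F:\mathbb R^k\to\mathbb R^k$ is regular if it is $3$-Lipschitz and, for all $w\ne w'$, some index $i$ satisfies*
$$|w(i)-w'(i)|\ge\tfrac12\|w-w'\|\quad\text{and}\quad (w(i)-w'(i))(F_i(w)-F_i(w'))\ge0 .$$

**Lemma 1.** *The map $F$ is regular, and $F(w+t\mathbf e)=F(w)$ for all $t\in\mathbb R$. The vector $w^*(i)=P_ih$ satisfies $\|w^*\|\le H/2$ and $F(w^*)=-\rho^*\mathbf e$.*

The proof is in Appendix B.

## 4 ESTIMATING THE OPTIMAL AVERAGE REWARD

### 4.1 Evaluating the coarse equation

**Theorem 1.** *Given $w$, a pair $z$ and a number $B\ge2(1+\|w\|)$, both $q_w(z)$ and $P_zV_w$ can be estimated to error $\epsilon$, with probability $1-\delta$, using*
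$$O\big((B/\epsilon)^\kappa\log^{O(d/\alpha)}(B/\epsilon)\log(1/\delta)\big)\ \text{queries.}$$

The proof (Appendix C) uses multilevel Monte Carlo, which loses a polylogarithmic factor per nesting. Unrolling Eq. (2) directly would take logarithmically many nestings. We therefore split $P_z-P_{[z]_1}$ into three differences, using two intermediate partitions.

The first difference takes few values and is stored in a table. The last has polynomially small norm and needs only $O(d/\alpha)$ nestings. For the middle one, we draw many next states from the same small cube and let them share their expensive computation. Their contributions nearly cancel, and the reduced variance offsets the polylogarithmic loss.

### 4.2 Solving the coarse equation

Value iteration may need $H/\epsilon$ steps, each costing $\tilde O(H/\epsilon)$ queries. We use the following root finder instead (proof in Appendix D).

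**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $F:\mathbb R^k\to\mathbb R^k$ be regular, let $\ell\ge1$ be an integer, and let $G(w)=F(w)+\lambda w-b$ with $\lambda\ge2^{-\ell}$ and $b\in\mathbb R^k$. Then $G$ has a unique zero $\zeta$. Given $c$ and $R>0$ with $\|c-\zeta\|\le R$, one can find*

*(a) a point within $R/2$ of $\zeta$;*

*(b) a point $w$ with $\|G(w)\|\le\lambda R/100$.*

*Each task uses at most $(c_1\ell)^k$ evaluations of $F$, to error $\lambda R/(c_1\ell)^k$, at points within $c_1^kR$ of $c$.*

**Algorithm 1** Estimating the optimal average reward

1. Fix $i_0\in I$. Set $\ell=\lceil\log_2(3H/\epsilon)\rceil$ and $g=0$.
2. For $\lambda=2^{-1},2^{-2},\dots,2^{-\ell}$:
   - Obtain $w$ from Lemma 2(b) with $b=0$, $c=(g/\lambda)\mathbf e$ and $R=6H$. Evaluate $F(u)$ as $F(u-c)$, using Theorem 1.
   - Set $g=\lambda w(i_0)$.
3. Output $g$ and $\bar w=w-w(i_0)\mathbf e$.

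**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 uses*
$$O\big((H/\epsilon)^\kappa\log^{O(N)}(3H/\epsilon)\log(1/\delta)\big)$$
*queries. With probability $1-\delta$, we have $|g-\rho^*|\le\epsilon$, $\|\bar w\|\le4H$, and*
$$|q_{\bar w}(z)+\rho^*-r(z)-P_zV_{\bar w}|\le\epsilon\quad\text{for all }z.\tag{4}$$

The proof is in Appendix D. By Eq. (4), a policy that is $O(\epsilon)$-greedy for $q_{\bar w}$ is $O(\epsilon)$-optimal; see Eq. (10). Theorem 1 computes such an action at any given state with $\tilde O((H/\epsilon)^\kappa)$ queries.

The next result, proved in Appendix E, shows the limits of Theorem 2.

**Proposition 1.** *Let $A\ge2$ and let $\epsilon$ be sufficiently small. The following hold already for $L=H=1$.*

*(a) Estimating $\rho^*$ to error $\epsilon$ with probability $2/3$ takes $\Omega(\epsilon^{-\kappa})$ queries.*

*(b) Outputting a stationary policy that makes no further queries and is $\epsilon$-optimal in expectation takes $\Omega(\epsilon^{-1-d/\alpha})$ quantum queries.*

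*(c) If $\alpha=1$ and the $\ell_1$-distance in Assumption 1 is replaced by the 1-Wasserstein distance, then estimating $\rho^*$ takes $\tilde\Omega(\epsilon^{-d/2})$ quantum queries.*

## 5 ONLINE LEARNING WITH A QUERY BUDGET

An agent follows a classical trajectory $(x^{(t)},a^{(t)})$ for $T$ steps. It may make $Q$ quantum queries in total, at any times. As in the hybrid model of [4], queries neither earn reward nor advance the trajectory. Let $\mathcal R(T,Q)$ be the minimax value of
$$T\rho^*-\mathbb E\sum_{t=1}^Tr(x^{(t)},a^{(t)}),$$
where the worst case is over MDPs satisfying Assumptions 1 and 2, their oracles, and initial states.

**Theorem 3.** *Fix $d,\alpha,L,H$ and $A\ge2$. For $2\le T\le Q\le T^2$,*
$$\mathcal R(T,Q)=\tilde\Theta\Big(\min\Big\{\frac{T^2}{Q},\ \frac{T}{Q^{\alpha/(d+\alpha)}}\Big\}\Big).$$

The proof is in Appendix E. The first term corresponds to planning only at visited states, and the second to planning in every cell.

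Ref. [1] states a regret bound of $\tilde O(\sqrt T)$ for Lipschitz MDPs in every dimension. By Theorem 3, the budget that is necessary and sufficient for this regret is $\tilde\Theta(T)$ when $d=1$, and $\tilde\Theta(T^{3/2})$ for every $d\ge2$.

## 6 DISCUSSION AND CONCLUSION

Under $\ell_1$-Hölder continuity, the optimal average reward can be estimated at the same rate in $\epsilon$ as the bias of a coin, up to logarithms.

The result also covers discounted MDPs. Replace $P_z$ by the kernel that follows $P_z$ with probability $\gamma$ and otherwise restarts at $x_0$. The discounted optimal value $V^*$ then satisfies Assumption 2 with $\rho^*=(1-\gamma)V^*(x_0)$ and $H=1/(1-\gamma)$. So $V^*(x_0)$ costs $\tilde O((1-\gamma)^{-2}/\epsilon)$ quantum queries.

Our bounds are asymptotic in $\epsilon$. The power $O(N)$ of the logarithm in Theorem 2 is exponential in $d/\alpha$, and comes entirely from Lemma 2. We do not know whether a quantum algorithm can reduce it to the power $O(d/\alpha)$ of Theorem 1. We also make no claim that the dependence on $H$ or $A$ is optimal.

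## A RELATED WORK

Planning at one state without enumerating the state space goes back to sparse sampling [8]. Beck et al. [9] obtain a cost polynomial in $1/\epsilon$ for discounted MDPs, with an exponent that grows with the horizon. For kernels that are nonexpansive in the Wasserstein distance, Belomestny [10] combines that method with tables and shows that the classical exponent has order $\min\{d,1/(1-\gamma)\}$. Rust [11] obtains a dimension-free exponent for discounted MDPs whose transition densities are Lipschitz and can be evaluated. Our kernels are available only through sampling.

Splitting a kernel into a finite-rank part and a small remainder, as in Eq. (2), is E. Schmidt's classical device for linear integral equations. Appendix C builds on multilevel Monte Carlo [12], its recursive form [9], and its nested quantum form [13, 6]. Definition 2 is a variant of the P-function property [14]. Lemma 2 combines coordinatewise recursion, as in [15], with recursive regularization [16]. The lower bounds use the adversary method [17], and Proposition 1(c) uses the dynamics of [10]. We take the model from [1] but rely on none of its results.

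## B PROOF OF LEMMA 1

The measure $P_z-P_{[z]_1}$ annihilates constants. Hence $q_{w+t\mathbf e}=q_w+t$, and $F(w+t\mathbf e)=F(w)$. The function $r(z)+P_zh$ has maximum $h+\rho^*$ over actions, so it solves Eq. (2) for $w^*$. This gives $F(w^*)=-\rho^*\mathbf e$.

For regularity, let $\Delta=w-w'\ne0$, $D=q_w-q_{w'}$ and $U=V_w-V_{w'}$. Then $\|U\|\le\|D\|$, and $D(i)=\Delta(i)$ for $i\in I$. Eqs. (1) and (2) give
$$|D(z)-\Delta([z]_1)|\le\|D\|/32.\tag{5}$$
Thus $\|\Delta\|\le\|D\|\le\frac{32}{31}\|\Delta\|$, and $F$ is $3$-Lipschitz.

Exchanging $w$ and $w'$ if necessary, assume $\sup D=\|D\|$. Since $I$ is finite, there is an $i$ such that the supremum of $D$ over $\{z:[z]_1=i\}$ equals $\|D\|$. By Eq. (5), $\Delta(i)\ge\frac{31}{32}\|D\|\ge\frac12\|\Delta\|$. By Eq. (3), every $z$ in this set satisfies
$$F_i(w)-F_i(w')=D(z)-P_zU\ge D(z)-\|D\|.$$
Taking the supremum over these $z$ gives $F_i(w)\ge F_i(w')$. $\square$

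## C PROOF OF THEOREM 1

It suffices to succeed with probability $2/3$ and take the median of independent repetitions.

### C.1 Parameters and rounding

Let $n=\max\{n_0,\lceil\log_2(8B/\epsilon)\rceil\}$, and let $\epsilon_j=B2^{-j}$ for $j\in\mathbb Z$. Set
$$\beta=\frac{2^{-n}}{256n},\quad K=c_0n^4,\quad \mu=2\lceil\log_2(2K)\rceil,\quad M=2^\mu,\quad m=\Big\lfloor\frac{\alpha n}{3d}\Big\rfloor,\quad W=|\mathcal C_m|.$$
Then $2K\le\sqrt M\le4K$ and $W=O(2^{n/3})$. The constant $c_0\ge1$ is fixed in Section C.4. The constant $n_0$ is then chosen so that $m\ge\mu$ and $W\beta\le1/10$ for all $n\ge n_0$.

By Assumption 1 and Eq. (2), for every $t\ge1$,
$$|q_w(z)-q_w([z]_t)|\le2^{-t-4}(1+B)\le2^{-t-3}B.\tag{6}$$
Take $\mathcal S$ to be the set of lower corners of $\mathcal C_n$. Rounding does not increase $\ell_1$-distances, so $P^\circ$ satisfies Eq. (1). Let $q^\circ,V^\circ$ solve Eq. (2) on $\mathcal S$ for $P^\circ$.

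By Eq. (6), $|V_w(y)-V_w([y]_n)|\le\epsilon_n/8$. So $q_w$ solves the rounded equation up to $\epsilon_n/256$, and contraction gives $|q^\circ-q_w|\le\epsilon_n/8$ on the grid. It follows that $q^\circ([z]_n)$ and $P^\circ_{[z]_n}V^\circ$ are within $\epsilon_n$ of $q_w(z)$ and $P_zV_w$. From now on we work on $\mathcal S$ and write $P,q,V$ for $P^\circ,q^\circ,V^\circ$.

### C.2 The estimators

We construct procedures $Y_0,\dots,Y_n$ with outputs in $[-B,B]$ such that
$$\Pr[\,|Y_j(x)-V(x)|>\epsilon_j\,]\le\beta\quad\text{for all }x\in\mathcal S.\tag{7}$$
They read classical tables, which are filled in increasing order of $j$. All statements about $Y_j$ are conditional on the tables up to level $j$, assumed accurate.

Put $Y_j=0$ for $j\le0$, which satisfies Eq. (7). Let $v_j(x)=\mathbb EY_j(x)$. Eq. (7) implies $\|v_j-V\|\le\epsilon_j+2B\beta\le2\epsilon_j$.

To define $Y_j$, write
$$q(z)=r(z)+w([z]_1)+\underbrace{(P_{[z]_\mu}-P_{[z]_1})V}_{\rm coarse}+\underbrace{(P_{[z]_m}-P_{[z]_\mu})V}_{\rm middle}+\underbrace{(P_z-P_{[z]_m})V}_{\rm fine}.\tag{8}$$
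Each marked term has the form $(P-P')V$ with $\|P-P'\|_1\le2^{-t-4}$, for $t=1,\mu,m$ respectively. Replacing $V$ by $v_{j-t}$ changes it by at most $2^{-t-4}\cdot2\epsilon_{j-t}=\epsilon_j/8$. Moreover,
$$(P-P')v_{j-t}=\sum_{l=1}^{j-t}\theta_l,\qquad\theta_l=(P-P')(v_l-v_{l-1}).$$

Section C.3 gives samplers whose means are within $\epsilon_n/(16n)$ of $\theta_l$. We apply Fact 1 to each, with error $\epsilon_j/(16n)$ and failure probability $\beta/(2An)$, and add the results. This is the *level-$j$ estimate* of the term. If no application fails, its error is at most $\epsilon_j/4$.

**Algorithm 2** The procedure $Y_j(x)$

- *Tables, computed once.* Store the level-$j$ estimate of the coarse term for every value of $[z]_\mu$. If $j\le2n/3$, also store that of the middle term for every value of $[z]_m$.
- *Shared stage.* For every action, obtain the level-$j$ estimate of the middle term. Look it up if $j\le2n/3$, and compute it otherwise. This stage depends on $x$ only through $[x]_m$.
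- *Private stage.* For every action, query the reward, compute the level-$j$ estimate of the fine term, and form the sum in Eq. (8). Output the largest sum, clipped to $[-B,B]$.

One call applies Fact 1 at most $2An$ times at its top level. If all these applications succeed, every sum has error at most $3\epsilon_j/4$. This proves Eq. (7) by induction. Failures of deeper calls need no union bound, because they are included in the bias of the samplers.

The tables involve at most $2AnW$ entries, and we compute each entry with failure probability $\beta/(2An)$. This only divides the failure probability of each application of Fact 1 by $n$. All tables are then accurate with probability at least $1-W\beta\ge9/10$.

### C.3 The samplers

Let $Z_l(y)$ be $Y_l(y)-Y_{l-1}(y)$ clipped to $[-3\epsilon_l,3\epsilon_l]$. A *draw* is a pair $(\xi,y)$, where $\xi$ is a uniform sign, and $y\sim P$ if $\xi=1$ and $y\sim P'$ otherwise. It costs one query, and $y$ has law $\nu=(P+P')/2$.

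The *plain sampler* makes one draw and outputs $2\xi Z_l(y)$. We use it in all cases except for the middle term with $l>2n/3$. There we use the following sampler.

**Algorithm 3** The grouped sampler

1. Make one draw, and let $C\in\mathcal C_m$ be the cube containing its state.
2. Make $J=\lceil192nMW2^{n/3}\rceil$ further draws. Keep the first $M$ whose states lie in $C$, and call them $(\xi_i,y_i)$. If there are fewer, output $0$.
3. Run the shared stages of $Y_l$ and $Y_{l-1}$ once for $C$.
4. Using their results, run independent private stages for each $y_i$ to obtain $Z_l(y_i)$. Output $\frac2M\sum_i\xi_iZ_l(y_i)$.

**Lemma 3.** *Assume Eq. (7) at levels $l$ and $l-1$. Both samplers have mean within $\epsilon_n/(16n)$ of $\theta_l$. The second moment is at most $36\epsilon_l^2$ for the plain sampler, and at most $49\epsilon_l^2/M$ for the grouped sampler.*

*Proof.* Clipping occurs with probability at most $2\beta$ and changes the value by at most $2B$. So $(P-P')\mathbb EZ_l$ is within $4B\beta=\epsilon_n/(64n)$ of $\theta_l$. This quantity is the mean of the plain sampler, whose output is bounded by $6\epsilon_l$.

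For the grouped sampler, first let $J=\infty$. Condition on $C$ and on the results of the shared stages. Let $f(y)$ be the conditional mean of $Z_l(y)$ for $y\in C$, so that $|f|\le3\epsilon_l$. The $M$ summands are conditionally independent and identically distributed. The output therefore has conditional variance at most $36\epsilon_l^2/M$, and conditional mean
$$(P-P')(\mathbb 1_Cf)/\nu(C).$$
Averaging over the shared stages and over $C$, which has probability $\nu(C)$, gives the mean $(P-P')\mathbb EZ_l$. Since $|P-P'|\le2\nu$, the expected square of the conditional mean is at most
$$9\epsilon_l^2\sum_{C:\,\nu(C)>0}\frac{|P-P'|(C)^2}{\nu(C)}\le18\epsilon_l^2\|P-P'\|_1\le\frac{18\epsilon_l^2}{16M}.$$
Adding the conditional variance proves the second-moment bound.

The expected number of draws needed in Step 2 is $\sum_{C:\,\nu(C)>0}\nu(C)\cdot M/\nu(C)\le MW$. By Markov's inequality, more than $J$ are needed with probability at most $2^{-n/3}/(192n)$. As $l>2n/3$, the output is bounded by $6\epsilon_l\le6\cdot2^{n/3}\epsilon_n$. Replacing it by $0$ on this event moves the mean by at most $\epsilon_n/(32n)$, and does not increase the second moment. $\square$

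### C.4 Query complexity

Let $\mathsf p_j\ge1$ and $\mathsf s_j\ge0$ be the least numbers such that, for all $l\le j$, the private and shared stages of $Y_l$ use at most $\mathsf p_j2^{\kappa l}$ and $\mathsf s_j2^{\kappa l}$ queries. Both sequences are finite and nondecreasing, and $\mathsf s_j=0$ for $j\le2n/3$.

Consider estimating $\theta_l$ at level $j$. The logarithm of each inverse failure probability is $O(n)$. Fact 1 and Lemma 3 give the following counts.

| Sampler | Number of runs | Queries per run |
|---|---|---|
| plain | $O(n^3\,2^{\kappa(j-l)})$ | $O((\mathsf p_l+\mathsf s_l)2^{\kappa l})$ |
| grouped | $O(n^3\,2^{\kappa(j-l)}/\sqrt M)$ | $O((nM\mathsf p_l+\mathsf s_l)2^{\kappa l})$ |

In the second row, the condition $\eta\le\sigma$ of Fact 1 holds because $j-l\ge\mu$. We also used $J=O(nM2^{2n/3})=O(nM2^l)$. None of the implied constants depends on $c_0$.

The fine term involves only $l\le j-m$. The middle term uses the plain sampler only when $\mathsf s_l=0$. Summing over actions and over $l$, and taking $c_0$ large enough, we obtain
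$$\mathsf p_j\le K(\mathsf p_{j-m}+\mathsf s_{j-m}),\qquad \mathsf s_j\le\frac K{\sqrt M}\,\mathsf s_j+KnM\,\mathsf p_j.\tag{9}$$
Since $K/\sqrt M\le1/2$, the second inequality gives $\mathsf s_j\le2KnM\mathsf p_j\le32K^4\mathsf p_j$. The first then gives $\mathsf p_j\le33K^5\mathsf p_{j-m}$. As $n/m\le6d/\alpha$,
$$\mathsf p_n+\mathsf s_n\le(33K^5)^{\lceil n/m\rceil+1}=O(n^{O(d/\alpha)}).$$

A table entry at level $j$ costs $O(n^{O(d/\alpha)}2^{\kappa j})$. There are $nA|\mathcal C_\mu|=O(n^{O(d/\alpha)})$ coarse entries. There are $O(n2^{n/3})$ middle entries, all with $j\le2n/3$. Hence the tables cost $O(n^{O(d/\alpha)}2^{\kappa n})$ in total.

Finally, the level-$n$ sum in Eq. (8) estimates $q(z)$ to error $\epsilon_n$. Using the samplers $Z_l(y)$ with $y\sim P_z$, the same telescoping estimates $P_zv_{n-1}$ to error $\epsilon_n$, and hence $P_zV$ to error $5\epsilon_n$. Including rounding, both errors are at most $6\epsilon_n\le\epsilon$. The total failure probability is at most $1/10+2\beta<1/3$, and $2^n=O(B/\epsilon)$. $\square$

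## D PROOFS OF LEMMA 2 AND THEOREM 2

### D.1 Proof of Lemma 2

For $w\ne w'$, call the index in Definition 2 a *witness*. At a witness $i$, the difference $G_i(w)-G_i(w')$ has the sign of $w(i)-w'(i)$ and absolute value at least $\frac\lambda2\|w-w'\|$. In particular,
$$\|w-w'\|\le\tfrac2\lambda\|G(w)-G(w')\|.\tag{$*$}$$
So $G$ is injective and has closed image. The image is also open, by invariance of domain. Hence $G$ is a bijection and has a unique zero.

We prove (a) and (b) by induction on $k$. For $k=0$ there is nothing to do.

**Task (b) in dimension $k-1$ gives task (a) in dimension $k$.** Consider the 19 values $t=c(k)+sR/8$ with $s=-8,\dots,10$. Fixing the last coordinate to $t$ and dropping the last component of $F$ leaves a regular map. Let $w^t$ be the point with last coordinate $t$ at which $G_1,\dots,G_{k-1}$ vanish.

If $w^t\ne\zeta$, their witness must be $k$. So $\|w^t-\zeta\|\le2|t-\zeta(k)|\le9R/2$, and $\|w^t-c\|\le6R$. Task (b) with radius $6R$ now gives a point $y^t$ with last coordinate $t$ and $|G_i(y^t)|\le\lambda R/16$ for all $i<k$. Let $\hat g_t$ estimate $G_k(y^t)$ to error $\lambda R/16$.

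Suppose $\|y^t-\zeta\|>R/8$. A witness $i$ for $y^t,\zeta$ has $|G_i(y^t)|>\lambda R/16$, so $i=k$. In this case $\hat g_t$ has the strict sign of $t-\zeta(k)$, and $\|y^t-\zeta\|\le2|t-\zeta(k)|$.

Consequently $\hat g_t<0$ for $t<\zeta(k)-R/8$, and $\hat g_t>0$ for $t>\zeta(k)+R/8$. One of the 19 values lies in $(\zeta(k)+R/8,\,\zeta(k)+R/4]$. Thus the smallest $t$ with $\hat g_t>0$ has $|t-\zeta(k)|\le R/4$. By the previous paragraph, it satisfies $\|y^t-\zeta\|\le R/2$.

**Task (a) gives task (b) in the same dimension.** Apply (a) $\lceil\log_2(900\ell)\rceil$ times. This gives $u_0$ within $R_0$ of $\zeta$, where $R/(1800\ell)\le R_0\le R/(900\ell)$. Put $G^0=G$, $\lambda_j=2^j\lambda$ and $R_j=2^{-j}R_0$.

Suppose $u_j$ is within $R_j$ of the zero $\zeta_j$ of $G^j$. Define
$$G^{j+1}(w)=G^j(w)+\lambda_j(w-u_j).$$
This map has the form in the lemma, with parameter $\lambda_{j+1}$. Since $\|G^{j+1}(\zeta_j)\|\le\lambda_jR_j$, inequality $(*)$ gives $\|\zeta_{j+1}-\zeta_j\|\le R_j$. Hence $\|\zeta_{j+1}-u_j\|\le2R_j$. Two applications of (a) give $u_{j+1}$ within $R_{j+1}$ of $\zeta_{j+1}$.

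We have $\|u_{j+1}-u_j\|\le\frac52R_j$, so $\|u_\ell-u_j\|\le5R_j$. Also $\lambda_\ell\ge1$, so $G^\ell$ is $4\lambda_\ell$-Lipschitz. Therefore
$$\|G(u_\ell)\|\le\|G^\ell(u_\ell)\|+\sum_{j<\ell}\lambda_j\|u_\ell-u_j\|\le(4+5\ell)\lambda R_0\le\lambda R/100.$$

**Counting.** Either task in dimension $k$ makes $O(\ell)$ direct evaluations and $O(\ell)$ calls in dimension $k-1$. Each call has parameter $\lambda'\ge\lambda$, radius $R'=O(R)$ with $\lambda'R'=\Omega(\lambda R/\ell)$, and centre within $O(R)$ of $c$. All these constants are absolute, so the stated bounds follow by induction. $\square$

### D.2 Proof of Theorem 2

Let $\zeta$ be the zero of $G(w)=F(w)+\lambda w$. By Lemma 1, $G(w^*+(\rho^*/\lambda)\mathbf e)=\lambda w^*$. Inequality $(*)$ therefore gives
$$\|\zeta-(\rho^*/\lambda)\mathbf e\|\le3\|w^*\|\le3H/2.$$

We claim that $|g-\rho^*|\le4H\lambda$ at the start of the iteration with parameter $\lambda$. This holds for $\lambda=1/2$. Whenever it holds, $\|c-\zeta\|\le6H$, so Lemma 2 applies. Its output has $\|G(w)\|\le0.06H\lambda$, and hence $\|w-\zeta\|\le0.12H$. Thus
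$$\|\lambda w-\rho^*\mathbf e\|\le2H\lambda,\qquad\|F(w)+\rho^*\mathbf e\|\le3H\lambda.$$
The first bound proves the claim for $\lambda/2$.

In the last iteration $3H\lambda\le\epsilon$. The two bounds then give $|g-\rho^*|\le\epsilon$, $\|\bar w\|\le4H$ and, by Eq. (3), also Eq. (4).

There are at most $\ell(c_1\ell)^N$ evaluations of $F$. Since $6H\lambda\ge\epsilon$ throughout, error $\epsilon/(c_1\ell)^N$ suffices for each. After subtracting the constant vector $c$, every evaluation point has norm at most $6c_1^NH$. So each evaluation takes $N$ uses of Theorem 1 with $B=O(H)$. A union bound, together with $d/\alpha\le N$, completes the proof. $\square$

## E PROOFS OF THEOREM 3 AND PROPOSITION 1

### E.1 Upper bound on the regret

Run Algorithm 1 and set $B=10H$. Let $s$ be the least positive integer with $2^{-s-3}B\le\epsilon$. On first entering a cube of $\mathcal C_s$, estimate $q_{\bar w}$ to error $\epsilon$ at its lower corner, for every action. Play the action with the largest estimate at every visit to that cube. Choose the failure probabilities to sum to at most $1/T$.

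When Eq. (4) holds, every $z=(x,a)$ satisfies
$$\rho^*-r(z)\le\epsilon+\big(P_zV_{\bar w}-V_{\bar w}(x)\big)+\big(V_{\bar w}(x)-q_{\bar w}(z)\big).\tag{10}$$
Along the trajectory, the first bracket telescopes in expectation to at most $2B$. The second is always at most $2B$. By Eq. (6), it is at most $4\epsilon$ when the estimates are accurate. A failure of Algorithm 1 contributes at most $1$ in expectation. So the expected regret is at most $5\epsilon T+O(H)$.

At most $\min\{T,|\mathcal C_s|\}$ cubes are entered, so for fixed $H$ the agent makes $\tilde O(\min\{T,\epsilon^{-d/\alpha}\}/\epsilon)$ queries. This is at most $Q$ when $\epsilon$ is a sufficiently large polylogarithmic multiple of $\min\{T/Q,Q^{-\alpha/(d+\alpha)}\}$. If that value exceeds $1$, the trivial regret bound $T$ suffices.

### E.2 Lower bound on the regret

**The instances.** Divide $\mathcal X$ into $k^d$ cubes of side $1/k$, with centres $x_c$. For $b\in\{\pm1\}^{k^d}$, put
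$$\psi_b(x)=\sum_cb_c\,(1-2k\|x-x_c\|)_+ .$$
The actions are $\pm1$, and any further actions are copies of these. The reward is $x(1)/2$. Fix $0<\eta\le k^{-\alpha}/8$.

From $(x,a)$, with probability $1/2$ the next state is a uniformly random centre. Otherwise a coin with heads probability $\frac12+2\eta a\psi_b(x)$ is tossed. Heads leads to $(1,0,\dots,0)$ and tails to the origin.

Assumption 1 holds with $L=1$, because
$$\|P_{x,a}-P_{x',a}\|_1=2\eta|\psi_b(x)-\psi_b(x')|\le4\eta(k\|x-x'\|)^\alpha .$$
Let $h(x)=x(1)/2+\eta|\psi_b(x)|/2$. Then $P_{x,a}h$ equals a constant plus $\eta a\psi_b(x)/2$, so Assumption 2 holds with $H=1$.

Call playing $-b_c$ at $x_c$ a *mistake*. A mistake falls short of the maximum in Assumption 2 by $\eta$. Start at the origin, where $h$ is minimal. Telescoping $h$ shows that the expected regret is at least $\eta$ times the expected number of mistakes.

**Progress per query.** Implement the transition oracle with one use of $U_b$, the unitary that rotates a coin qubit by $\arcsin\sqrt{1/2+2\eta a\psi_b(x)}$, controlled on $(x,a)$. Let $b^c$ be $b$ with entry $c$ flipped. Let $\Pi_c$ project onto queries in the interior of cube $c$. The coin probabilities lie in $[1/4,3/4]$, so $U_b^\dagger U_{b^c}-\mathrm{Id}$ is supported on $\Pi_c$ and has norm at most $5\eta$. The same holds for inverse and controlled queries.

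Take $b$ uniformly at random. Condition on which steps lead to a centre, and on those centres; this schedule is independent of $b$ and of the agent. Each remaining transition can be simulated with one use of $U_b$. The whole interaction is then a quantum algorithm with at most $Q+T\le2Q$ queries. Let $|\phi_b\rangle$ be its purified state, and define
$$\Phi=\sum_c\mathbb E_b\big[1-\operatorname{Re}\langle\phi_b|\phi_{b^c}\rangle\big].$$
Initially $\Phi=0$. One query increases it by at most
$$5\eta\sum_c\mathbb E_b\|\Pi_c\phi_b\|_2\|\Pi_c\phi_{b^c}\|_2\le5\eta\sum_c\mathbb E_b\|\Pi_c\phi_b\|_2^2\le5\eta .$$
Let $\tau_c$ be the trace distance between the final states for $b$ and $b^c$, averaged over $b$. The squared trace distance of pure states is at most $2(1-\operatorname{Re}\langle\phi|\phi'\rangle)$. Hence
$$\sum_c\tau_c^2\le20\eta Q.\tag{11}$$

**Counting mistakes.** Each visit to $x_c$ is a mistake with probability at least $(1-\tau_c)/2$. The number $n_c$ of visits is binomial with parameters $T-1$ and $1/(2k^d)$. With $k'=\min\{k^d,T\}$, this gives
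$$\mathbb E\sum_cn_c\ge\frac T4,\qquad\mathbb E\sum_cn_c^2\le\frac T2+\frac{T^2}{4k^d}\le\frac{T^2}{k'}.$$
Choose $k=\lceil Q^{1/(d+\alpha)}\rceil$ and $\eta=\min\{k^{-\alpha}/8,\ k'/(1280Q)\}$. By Eq. (11) and Cauchy–Schwarz, $\mathbb E\sum_cn_c\tau_c\le T/8$. The expected number of mistakes is therefore at least $T/16$. Since $\eta=\Omega(\min\{T/Q,Q^{-\alpha/(d+\alpha)}\})$, Theorem 3 follows. $\square$

### E.3 Proof of Proposition 1

(a) In the instances above, replace $a\psi_b(x)$ by the constant $1$ or the constant $-1$, and take $\eta=3\epsilon$. Both MDPs satisfy the assumptions with $h(x)=x(1)/2$, and their optimal average rewards differ by $3\epsilon$. Their oracles differ by $O(\epsilon)$ in operator norm, so distinguishing them takes $\Omega(1/\epsilon)$ quantum queries. Classically, it means distinguishing coins of bias $\pm6\epsilon$, which takes $\Omega(1/\epsilon^2)$ samples.

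(b) Suppose the algorithm makes $Q$ queries. Use the instances of Section E.2, with $k^d$ in place of $k'$ in the choice of $\eta$. Every policy spends a fraction $1/(2k^d)$ of its time at each centre. By Eq. (11), the average of the $\tau_c$ is at most $1/8$. So the expected loss in average reward is at least $\frac\eta4\cdot\frac78=\Omega(Q^{-\alpha/(d+\alpha)})$.

(c) Use the deterministic, $1$-Lipschitz dynamics
$$x\mapsto\big((x(d)+a)/2,\ x(1),\dots,x(d-1)\big),\qquad a\in\{0,1\}.$$
For a closed dyadic cube $C$ of side $s=2^{-k}$, let the reward be $r_C(x)=(s-\operatorname{dist}(x,C))_+/(2d)$.

Under equal actions, the distance between two trajectories is multiplied by at most $2^{-\lfloor t/d\rfloor}$ in $t$ steps. So the discounted optimal values $V^*_\gamma$ are $1$-Lipschitz for every $\gamma$. By the Arzelà–Ascoli theorem, the pair $(V^*_\gamma-V^*_\gamma(0),\,(1-\gamma)V^*_\gamma(0))$ has a limit point as $\gamma\to1$. This limit satisfies Assumption 2 with $H=1$.

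Every state can be steered into $C$ in $kd$ steps, so $\rho^*\ge s/(2kd^2)$. The zero reward has $\rho^*=0$. There are $\Omega(s^{-d})$ rewards $r_C$ with pairwise disjoint supports. Estimating $\rho^*$ to error $s/(5kd^2)$ thus decides unstructured search over $\Omega(s^{-d})$ items. By [18], this takes $\Omega(s^{-d/2})$ quantum queries. Taking the largest $k$ with $s/(5kd^2)\ge\epsilon$ gives the bound $\tilde\Omega(\epsilon^{-d/2})$. $\square$
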